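# Counting the Variables in a Datum: Monotone LID Curves Give the Sharp Threshold for Noiseless Gaussian Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Local intrinsic dimension (LID) is meant to count the variables needed to describe a datum. Diffusion-based estimators such as FLIPD return a curve, with one value per noise level, whose link to this count rests on a manifold assumption and a zero-noise limit. We prove that such a curve determines the count at every resolution, for every distribution on $\mathbb R^D$. Take the normalized error of the optimal denoiser at $x$ as a function of the log noise level, and form its non-increasing isotonic regression. Outside an event of probability $\gamma$, a datum can be recovered to within $\sigma\sqrt m$ from $m$ noiseless Gaussian linear measurements if this regression, read at noise level $\sigma$, is at most $(1-\varepsilon)m$. No decoder reaches that accuracy if it is at least $(1+\varepsilon)m$. The only requirement is $m\ge\mathrm{poly}(1/\varepsilon)\log(1/\gamma)$, with no dependence on $D$, $\sigma$, moments or smoothness.

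At the price of an explicit factor in the accuracy, the exact FLIPD curve obeys the same rule for every $m\ge1$, and for every Lipschitz encoder with a Gaussian linear perturbation. We deduce the optimal rate of noiseless Gaussian compressed sensing for arbitrary stochastic processes, and show that the denoising curve of any learned network gives a valid sufficient condition for recovery. Our decoders use the data distribution and are not computationally efficient.

## 1 Introduction

Under the manifold hypothesis, data in $\mathbb R^D$ concentrates on sets with far fewer than $D$ degrees of freedom, and the *local intrinsic dimension* (LID) of a datum $x$ is the dimension of the piece containing it. Its appeal as a measure of complexity comes from an informal reading: it is how many numbers one must record to specify $x$. Kamkari et al. [1] showed that a pre-trained diffusion model (DM) estimates LID cheaply. Their estimator, FLIPD, produces one value for each noise level.

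On smooth manifolds this curve converges to the LID as the noise vanishes [1, 3]. In practice, however, it is read at a positive noise level, chosen by hand or by locating a knee, on data that need not lie on any manifold. The curve may have several knees or none. We therefore ask: *with no assumption on the data, what does an LID curve say about the number of variables needed to describe $x$?*

We give this question an operational form. We record $m$ random linear coordinates of $x$ exactly, and ask how accurately any decoder can recover $x$ from them. The answer is obtained by making the curve monotone through isotonic regression. Because the coordinates are exact, a decoder can exploit structure at arbitrarily fine scales. The main difficulty is thus to control infinitely many scales at once without losing a constant factor at any of them.

Our contributions are:

1. A threshold for recovering an individual datum from noiseless Gaussian coordinates, valid for every distribution and resolution, and sharp to a factor $1\pm\varepsilon$ once $m$ is large (Theorem 3.2).
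2. A version in terms of FLIPD itself, for every $m$ and all randomly perturbed Lipschitz encoders, which loses an explicit factor in the accuracy (Theorem 3.3).
3. A proof that the sufficient condition survives when the optimal denoiser is replaced by any learned one (Corollary 3.4).
4. The optimal rate of noiseless Gaussian compressed sensing for any stochastic process, without mixing or stationarity (Corollary 4.1).

## 2 Background and Related Work

### 2.1 Diffusion Models and LID Curves

**Setup.** Throughout, $p$ is an arbitrary Borel probability measure on $\mathbb R^D$, $X\sim p$, and $Z\sim\mathcal N(0,I_D)$ is independent of $X$. We write $\varrho(\cdot,\delta)$ for the density of $X+e^\delta Z$, and $s=\nabla\log\varrho$ for its score. The optimal denoiser is $\mu(y,\delta)=y+e^{2\delta}s(y,\delta)$. The usual DMs reduce to this parameterization by rescaling [1].

**FLIPD.** Building on LIDL [2], the FLIPD curve with the exact score is

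$$F(x,\delta)=D+\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=D+e^{2\delta}\big(\operatorname{tr}\nabla s(x,\delta)+\|s(x,\delta)\|^2\big).\tag{1}$$

Its convergence to the LID as $\delta\to-\infty$ was proved for affine subspaces in [1], and for smooth submanifolds by Leung et al. [3].

**The denoising curve.** Averaging the log density over noised copies of $x$ before differentiating gives

$$G(x,\delta)=D+\frac{d}{d\delta}\,\mathbb E\log\varrho(x+e^\delta Z,\delta)=e^{-2\delta}\,\mathbb E\|x-\mu(x+e^\delta Z,\delta)\|^2.\tag{2}$$

This is the pointwise form of the relation between information and mean squared error [5, 6]; we derive it in Appendix A.1. Yeats et al. [4] proposed the right-hand side as an LID estimator.

### 2.2 Describing Data with Linear Coordinates

**Infinite resolution.** Exact recovery from generic linear coordinates is governed by fractal dimensions [7, 8, 9], with converses coming from slicing theorems [10]. These results do not give the accuracy attainable below the threshold. For data with a density on $\mathbb R^D$, they only report the number $D$.

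**Stochastic processes.** Jalali and Poor [13] showed that rates above the mean information dimension suffice for almost lossless recovery of $\psi^*$-mixing processes. Gutman and Śpiewak [14] proved a converse in this mixing setting, and a lower bound for general stationary processes.

**General distributions with noise.** Jalal et al. [15] bound the number of measurements through approximate covering numbers; see also [16]. Their bounds concern the distribution as a whole and lose constant factors. Their lower bound also vanishes as the measurement noise tends to zero.

**Sharp asymptotics with noise.** For signals with i.i.d. coordinates at a fixed signal-to-noise ratio, the optimal error is given by the replica formula [17, 18], proved in [19, 20]. It has been extended to generalized linear models [21] and postulated for multilayer priors [22]. This is the closest precedent for our threshold: the function we minimize in Appendix B is a pointwise replica potential, and isotonic regression is its equal-area construction. Denoising curves also drive message passing algorithms [23]. However, an asymptotic formula at fixed signal-to-noise ratio, for whatever class of priors, sees only a bounded range of scales. It does not determine the noiseless threshold, as an example in Section 4 shows.

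## 3 Method

We first turn a curve into a count, and then show that this count is the right one. Below, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 3.1 From a Curve to a Count

For a curve $g:\mathbb R\to[0,\infty]$, define

$$\overline g(\delta_0)=\inf_{\alpha<\delta_0}\ \sup_{\beta>\delta_0}\ \frac1{\beta-\alpha}\int_\alpha^\beta g(\delta)\,d\delta.\tag{3}$$

This is the min-max formula for non-increasing isotonic regression [24]. The function $\overline g$ is non-increasing, and equals $g$ if $g$ is continuous and non-increasing. We write $\overline F(x,\cdot)$ and $\overline G(x,\cdot)$ for the regressions of our two curves. For FLIPD, the average in (3) is the LIDL estimate computed from the two noise levels $\alpha$ and $\beta$.

The regressed curves always have a zero-noise limit.

**Proposition 3.1 (Soundness).** *For every $p$ and every $x$ in its support,*

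$$\lim_{\delta\to-\infty}\overline F(x,\delta)=\lim_{\delta\to-\infty}\overline G(x,\delta)=\liminf_{r\to0}\frac{\log p(\mathsf B(x,r))}{\log r},$$

*where $\mathsf B(x,r)$ is the closed ball of radius $r$ around $x$.*

*Proof.* See Appendix A.2. ∎

If, near $x$, the measure $p$ has a positive continuous density on a $d$-dimensional $C^1$ submanifold, this limit is $d$.

### 3.2 The Sharp Threshold

Let $A\in\mathbb R^{m\times D}$ have independent $\mathcal N(0,1)$ entries, independent of $X$. A *decoder* is a measurable function $\hat X$ of $(A,AX)$. It may depend on $p$ and on all parameters. Probabilities are over $X$ and $A$. Allowing randomized decoders changes nothing, since the random seed can be fixed.

**Theorem 3.2 (LID Curves Count Coordinates).** *Let $\varepsilon,\gamma\in(0,1/2]$ and $m\ge C\varepsilon^{-21}\log(1/\gamma)$. For every $D$, every probability measure $p$ on $\mathbb R^D$, and every $\delta_0\in\mathbb R$:*

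*(a) Some decoder satisfies*

$$\mathbb P\Big(\overline G(X,\delta_0)\le(1-\varepsilon)m\ \text{ and }\ \|X-\hat X\|>e^{\delta_0}\sqrt m\Big)\le\gamma.$$

*(b) Every decoder satisfies*

$$\mathbb P\Big(\overline G(X,\delta_0)\ge(1+\varepsilon)m\ \text{ and }\ \|X-\hat X\|\le e^{\delta_0}\sqrt m\Big)\le\gamma.$$

*Proof.* See Appendix B. ∎

The statement is local: it identifies which data can be described by $m$ numbers at a given accuracy. By (b), a decoder cannot beat the threshold on one part of the distribution by giving up on another.

The proof exchanges coordinates, block by block, for a noised copy of $X$, in the spirit of interpolation methods [21]. At each stage we select the noise level that minimizes a random potential. Minimality, combined with the symmetry between $X$ and a posterior sample, forces the relevant part of the posterior onto a thin spherical shell. New coordinates are then nearly Gaussian, so their contribution can be computed. Obtaining concentration at an extremal point is inspired by Mourrat [25], and our Gaussian approximation is a second-moment calculation of the kind used by Reeves [26]. All our estimates are scale invariant and have exponential tails, which allows a union bound over every scale.

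### 3.3 FLIPD and Nonlinear Encoders

FLIPD cannot replace $G$ in Theorem 3.2 (see Section 4). It does give the threshold if we allow a factor in the accuracy. In that form the result holds for every $m$, and it covers nonlinear encoders.

**Theorem 3.3 (FLIPD Counts Latent Variables).** *Let $m\ge1$ and $\varepsilon,\gamma\in(0,1/2]$. Let $f:\mathbb R^D\to\mathbb R^m$ be a fixed $L\sqrt m$-Lipschitz map, and let decoders be functions of $(A,f(X)+AX)$. Set*

$$\kappa=\big((2+L)(\varepsilon\gamma)^{-1/m}\big)^{C/\varepsilon}.$$

*For every $p$ and every $\delta_0$:*

*(a) Some decoder satisfies $\mathbb P\big(\overline F(X,\delta_0)\le(1-\varepsilon)m\text{ and }\|X-\hat X\|>\kappa e^{\delta_0}\sqrt m\big)\le\gamma$.*

*(b) Every decoder satisfies $\mathbb P\big(\overline F(X,\delta_0)\ge(1+\varepsilon)m\text{ and }\|X-\hat X\|\le\kappa^{-1}e^{\delta_0}\sqrt m\big)\le\gamma$.*

*Proof.* See Appendix C, which adapts the potential-theoretic method for projections [11, 12]. ∎

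The map $f$ may be optimized for $p$. After rescaling, the theorem applies to any 1-Lipschitz encoder perturbed by $\xi A/\sqrt m$, with $L=1/\xi$. For fixed $\varepsilon$ and $\gamma$, the FLIPD curve thus governs such an encoder up to a factor polynomial in $1/\xi$.

### 3.4 Learned Networks

Kamkari et al. [1] found that LID estimates on images vary considerably with the network architecture. For denoising curves, every architecture nevertheless yields a true statement about the data. Let $\hat\mu$ be any measurable denoiser, and let $\hat G$ be the right-hand side of (2) with $\hat\mu$ in place of $\mu$.

**Corollary 3.4 (Any Network Gives a Sufficient Condition).** *After enlarging $C$, Theorem 3.2(a) holds with $\hat G$ in place of $G$.*

*Proof.* See Appendix D. ∎

No accuracy is required of $\hat\mu$, although the decoder is still built from $p$.

## 4 Examples and Applications

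**Gaussian data.** Let $p$ be standard Gaussian on a $d$-dimensional subspace, and write $\sigma=e^\delta$. At a point of that subspace with $\|x\|^2=d$,

$$G(x,\delta)=\frac d{1+\sigma^2},\qquad F(x,\delta)=\frac{d(1+2\sigma^2)}{(1+\sigma^2)^2}.$$

Both curves are decreasing. Observing $m<d$ coordinates leaves mean squared error $d-m$, which equals $m\sigma^2$ exactly when $m=G$. At $\sigma=1$ this is $d/2$, whereas $F=3d/4$. The sharp theorem therefore needs $G$.

**Noiseless is not a limit of fixed noise.** Compare $\mathcal N(0,I_D)$ with its rounding to the lattice $D^{-1}\mathbb Z^D$. At any fixed signal-to-noise ratio, with $m=O(D)$, their measurements become indistinguishable as $D\to\infty$. Yet a single exact coordinate determines the rounded vector almost surely. Formula (3) detects this: for the rounded law, Proposition 3.1 and monotonicity give $\overline G\equiv0$.

**Stochastic processes.** Let $X^n\in\mathbb R^n$ be any sequence of random vectors, such as the initial segments of a process, with FLIPD curves $F_n$. Following [13, 14], call $R>0$ *achievable* if $\lceil Rn\rceil$ noiseless Gaussian coordinates admit decoders with $\|X^n-\hat X^n\|/\sqrt n\to0$ in probability. For random variables $V_n$, let $\operatorname{p-limsup}V_n=\inf\{v:\mathbb P(V_n>v)\to0\}$.

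**Corollary 4.1.** *The infimum of the achievable rates is*

$$R^*=\lim_{\delta\to-\infty}\ \operatorname*{p-limsup}_{n\to\infty}\ \frac{\overline F_n(X^n,\delta)}n.$$

*Proof.* The limit exists by monotonicity. Apply Theorem 3.3 with $f=0$, $m=\lceil Rn\rceil$ and $\gamma=1/n$. For fixed $\varepsilon$, the factor $\kappa$ is bounded in $n$.

If $R>R^*$, a single $\varepsilon$ gives $\mathbb P(\overline F_n(X^n,\delta)\le(1-\varepsilon)m)\to1$ for every $\delta$. Part (a) then proves achievability on letting $\delta\to-\infty$ slowly with $n$. If $R<R^*$, some $\varepsilon$ and $\delta$ give $\limsup_n\mathbb P(\overline F_n(X^n,\delta)\ge(1+\varepsilon)m)>0$, and part (b) rules out achievability. ∎

## 5 Conclusions, Limitations, and Future Work

We have shown that the isotonic regression of an LID curve counts the random coordinates needed to describe a datum. This holds at every resolution and does not rely on the manifold hypothesis.

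Our results have several limitations. The decoders are inefficient, and the exponent in Theorem 3.2 has not been optimized. The converses concern the exact score, and Corollary 3.4 does not cover FLIPD evaluated with a learned Jacobian. The regression also depends on scales finer than a trained model resolves; restricting $\alpha$ in (3) to the trained range gives an upper bound. We have run no experiments, and comparing isotonic regression with knee detection on trained DMs is a natural next step.

## A Properties of the Curves

For a curve $g\ge0$, write $I_g(\delta)=\int_\delta^\infty g$.

### A.1 Derivation of Equation 2

Fix $x$. Put $u=y-x$ and $t=e^{-\delta}$, and define

$$h(z,\delta)=-\log\int\exp\big(t\langle z,u\rangle-\tfrac12t^2\|u\|^2\big)\,dp(y)=\log\frac{\mathcal N(x+e^\delta z;x,e^{2\delta}I_D)}{\varrho(x+e^\delta z,\delta)}.$$

This function is concave in $z$, and $\mathbb Eh(Z,\delta)$ is a relative entropy. Hence $0\le\mathbb Eh(Z,\delta)\le h(0,\delta)$, and the right side tends to $0$ as $\delta\to\infty$.

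Let $[\,\cdot\,]$ denote the average under the normalized integrand, so that $[u]=\mu(x+e^\delta z,\delta)-x$. Then

$$\nabla_zh=-t[u],\qquad-\partial_\delta h=t^2[\|u\|^2]-t\langle z,[u]\rangle.$$

At $z=0$ this shows $F=-\partial_\delta h(0,\delta)\ge0$. Gaussian integration by parts gives $\mathbb E\langle Z,[u]\rangle=t\,\mathbb E\big([\|u\|^2]-\|[u]\|^2\big)$. Thus $-\partial_\delta\mathbb Eh=t^2\,\mathbb E\|[u]\|^2$, which is (2). These operations are justified by Jensen's inequality in the form

$$\tfrac12\big[\|z-tu\|^2\big]\le-\log\int e^{-\|z-tu\|^2/2}dp\le\|z\|^2-\log\int e^{-t^2\|u\|^2}dp.$$

In summary,

$$I_F(x,\delta)=h(0,\delta),\qquad I_G(x,\delta)=\mathbb Eh(Z,\delta),\qquad G(x,\delta)=\mathbb E\|\nabla_zh(Z,\delta)\|^2.\tag{4}$$

### A.2 Proof of Proposition 3.1

For $g\in\{F,G\}$ and $\delta<0$, definition (3) gives

$$\inf_{\alpha<\delta}\frac{I_g(\alpha)-I_g(0)}{|\alpha|}\le\overline g(\delta)\le\inf_{\alpha<\delta}\frac{I_g(\alpha)}{\delta-\alpha}.$$

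Hence $\overline g(\delta)\to\liminf_{\alpha\to-\infty}I_g(\alpha)/|\alpha|$. Since $t\langle z,u\rangle\le\|z\|^2+t^2\|u\|^2/4$, we have

$$I_F(\alpha+\tfrac12\log2)-D\le I_G(\alpha)\le I_F(\alpha),$$

so the two limits agree. Finally, for $r=e^\alpha$ and any $\xi\in(0,1)$,

$$e^{-1/2}p(\mathsf B(x,r))\le e^{-I_F(\alpha)}\le p(\mathsf B(x,r^{1-\xi}))+e^{-r^{-2\xi}/2}.$$

Letting $r\to0$ and then $\xi\to0$ identifies the limit. ∎

### A.3 A Variational Form of the Regression

Let $g\ge0$ have finite $I_g$. Put $\phi_\nu(\delta)=I_g(\delta)+\nu\delta$ and

$$\Psi(\nu,\theta)=\inf_\delta\{\phi_\nu(\delta)+\theta|\delta|\}.$$

Since $\phi_\nu(\alpha)-\phi_\nu(\beta)=\int_\alpha^\beta(g-\nu)$, definition (3) gives

$$\begin{aligned}\overline g(0)<\nu&\ \Longrightarrow\ \text{some }\alpha<0\text{ has }\phi_\nu(\alpha)\le\phi_\nu(\beta)\text{ for all }\beta>0,\\ \overline g(0)>\nu&\ \Longrightarrow\ \text{every }\alpha<0\text{ has }\phi_\nu(\alpha)\ge\phi_\nu(\beta)\text{ for some }\beta>0.\end{aligned}\tag{5}$$

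**Lemma A.1.** *Let $\nu>1$ and $\nu'\ge\nu+2$.*

*(i) If $\overline g(0)<\nu-1$, then $\Psi(\nu',1)\le\Psi(\nu,-1)$.*

*(ii) If $\overline g(0)>\nu'+1$, then $\Psi(\nu,1)\le\Psi(\nu',-1)$.*

*Proof.* Note that $\Psi(\nu,-1)=\min\{\Psi(\nu-1,0),\Psi(\nu+1,0)\}$.

For slopes above $\overline g(0)$, (5) lets us restrict the infimum defining $\Psi(\cdot,0)$ to $\delta\le0$. So $\Psi(\cdot,0)$ is non-increasing there, and in case (i)

$$\Psi(\nu',1)\le\inf_{\delta\le0}\phi_{\nu'-1}(\delta)=\Psi(\nu'-1,0)\le\Psi(\nu+1,0)=\Psi(\nu,-1).$$

For slopes below $\overline g(0)$ we may restrict to $\delta\ge0$, so $\Psi(\cdot,0)$ is non-decreasing there. In case (ii) this gives $\Psi(\nu,1)\le\Psi(\nu+1,0)\le\Psi(\nu'-1,0)=\Psi(\nu',-1)$. ∎

## B Proof of Theorem 3.2

We repeatedly use three elementary facts, often conditionally.

- **(P1)** If the law of $U$ restricted to an event $\mathcal E$ has density $q$, and $g$ is any probability density, then $\mathbb P(\mathcal E,\ q(U)\le e^{-\Lambda}g(U))\le e^{-\Lambda}$.
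- **(P2)** If $\pi$ is the law of $X$ given some data and the set $T$ depends only on those data, then $\mathbb P(X\in T,\ \pi(T)\le e^{-\Lambda})\le e^{-\Lambda}$.
- **(P3)** $\mathbb P(|\chi_b^2-b|>2\sqrt{b\Lambda}+2\Lambda)\le2e^{-\Lambda}$. Also, $\mathbb P(\chi_b^2\le be^{-w})\le e^{-b(w-1+e^{-w})/2}$ for $w\ge0$.

### B.1 Reduction to an Estimate Uniform in the Noise

Rescaling $X$ translates the curves, so we assume $\delta_0=0$. To ensure that densities exist, we add noise $\tau W$ to the coordinates, where $W$ is standard Gaussian. Let $G^\tau(x,\delta)=G(x,\delta)+\tau^2e^{-2\delta}$.

**Proposition B.1.** *Under the assumptions of Theorem 3.2, the following hold for every $\tau>0$, with decoders that are functions of $(A,AX+\tau W)$.*

*(a) Some decoder has $\mathbb P\big(\overline{G^\tau}(X,0)\le(1-\varepsilon)m,\ \|X-\hat X\|^2+\tau^2>m\big)\le\gamma$.*

*(b) Every decoder has $\mathbb P\big(\overline{G^\tau}(X,0)\ge(1+\varepsilon)m,\ \|X-\hat X\|^2+\tau^2\le m+1\big)\le\gamma$.*

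We first deduce Theorem 3.2. For fixed $\alpha<0$, passing from $G$ to $G^\tau$ raises each average in (3) by at most $\tau^2e^{-2\alpha}/(2|\alpha|)$. Hence $\overline{G^\tau}(x,0)\downarrow\overline G(x,0)$ as $\tau\downarrow0$.

For part (a), apply the proposition with $\varepsilon/2$, $\gamma/2$ and a small enough $\tau$, letting the decoder add the noise itself. For part (b), any measurable function of $(A,AX)$ is a limit in probability of continuous ones. It is therefore a limit in probability of functions of $(A,AX+\tau W)$ along a sequence $\tau\to0$. The gap between $m$ and $m+1$ absorbs the approximation.

The rest of this appendix proves Proposition B.1.

### B.2 Stable Noise Levels Produce Thin Shells

Extend the rows of $A$ to an infinite i.i.d. sequence $a_i$, and let $Y_i=\langle a_i,X\rangle+\tau W_i$. Let $S_\delta=X+e^\delta Z$, with the same $Z$ for all $\delta$. The variables $S_\delta$ and the rows after the $m$th are used only in the analysis. Define

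$$h_k(\delta)=-\log\int\prod_{i\le k}\mathcal N(Y_i;\langle a_i,y\rangle,\tau^2)\,\exp\Big(e^{-\delta}\langle Z,y-X\rangle-\tfrac12e^{-2\delta}\|y-X\|^2\Big)dp(y).$$

The normalized integrand is the law $\pi_{k,\delta}$ of $X$ given $\mathcal F_{k,\delta}=\sigma\big((a_i,Y_i)_{i\le k},S_\delta\big)$. We allow $\delta=\infty$, meaning that $S_\delta$ and the exponential factor are omitted.

Let $\Gamma=m^{-1}\mathbb Z$, and let $H(\nu)=\frac\nu2\log(2\pi\nu)$, so that $H'(\nu)=\frac12\log(2\pi e\nu)$. Set

$$c_n(\delta)=H(n)+n\delta+\tfrac12\tau^2e^{-2\delta},\qquad M(k,n,\theta)=\min_{\delta\in\Gamma}\big\{h_k(\delta)+c_n(\delta)+\theta|\delta|\big\}.$$

For $|\theta|<n$ the minimum is attained, because $\tau>0$ and $h_k(\delta)\ge h_k(\infty)-\|Z\|^2/2$.

Call $\delta\in\Gamma$ **$(k,n)$-stable** if

$$h_k(\delta)+c_n(\delta)\le h_k(\delta')+c_n(\delta')+|\delta-\delta'|\quad\text{for all }\delta'\in\Gamma.$$

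Every minimizer in $M(k,n,\theta)$ with $|\theta|\le1$ is stable.

In this subsection and the next, fix $k\ge0$, $\delta\in\Gamma$, $\eta\in(0,1/32]$, $\Lambda\ge1$, and integers $b,n$ with $1\le b\le\eta n$ and $n\le2m$. There is no upper bound on $\Lambda$. Write $\mathcal F=\mathcal F_{k,\delta}$, $\pi=\pi_{k,\delta}$ and $t=e^{-\delta}$.

Since $Z=t(S_\delta-X)$, stability of $\delta$ is the event $\{X\in T\}$ for a set $T$ determined by $\mathcal F$. Let $\bar x$ be the mean of $\pi_T=\pi(\cdot\mid T)$, with $\bar x=0$ if $\pi(T)=0$. Define

$$R(x,y)=t^2\big(\tfrac12\|x-y\|^2+\tau^2\big),\qquad V(x)=t^2\big(\|x-\bar x\|^2+\tau^2\big).$$

Finally, for a large absolute constant $C_0$, let

$$\omega=C_0\Big(\eta+\frac\Lambda{\eta n}\Big),\qquad T'=\{x\in T:|V(x)-n|\le\omega n\}.$$

**Lemma B.2.** *We have $\mathbb P(X\in T\setminus T')\le2e^{-\Lambda}$. Moreover, almost surely,*

$$\iint_{T\times T}(n/R)^b\,d\pi\,d\pi\le Ce^{C\eta b}.\tag{6}$$

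*Proof.* For $\delta'\in\Gamma$, let $\lambda=e^{\delta-\delta'}$ and

$$Q(x,y)=(\lambda-1)t^2\langle S_\delta-x,y-x\rangle-\tfrac12(\lambda^2-1)t^2\|y-x\|^2.$$

Then $h_k(\delta)-h_k(\delta')=\log\int e^{Q(X,y)}d\pi(y)$. Stability therefore gives, for $x\in T$,

$$\int e^{Q(x,y)}d\pi(y)\le\lambda^{-n}\exp\big(\tfrac12(\lambda^2-1)t^2\tau^2+|\log\lambda|\big).$$

Symmetrizing removes $S_\delta$:

$$\tfrac12\big(Q(x,y)+Q(y,x)\big)=-\tfrac12\lambda(\lambda-1)t^2\|x-y\|^2.$$

We integrate the exponential of this identity over $T\times T$ and use convexity of the exponential. Since $\frac12(\lambda^2-1)\le\lambda(\lambda-1)$, we obtain the key inequality

$$\iint_{T\times T}e^{-\lambda(\lambda-1)R}\,d\pi\,d\pi\le\lambda^{-n}e^{|\log\lambda|}\qquad\text{whenever }\log\lambda\in\Gamma.\tag{7}$$

For $\lambda\in[0.6,2]$ and $w=\lambda(\lambda-1)$, we have $w-\log\lambda\le Cw^2$. So (7) gives $\iint_{T\times T}e^{-w(R-n)}d\pi\,d\pi\le2e^{Cnw^2}$. The admissible values of $w$ have gaps $O(1/m)$ and extend beyond both ends of $[-1/5,1/5]$. By convexity in $w$, and because $n\le2m$,

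$$\iint_{T\times T}e^{w|R-n|}\,d\pi\,d\pi\le Ce^{Cnw^2}\qquad\text{for }0\le w\le1/5.\tag{8}$$

*The shell.* Expanding squares shows that

$$V(x)=2\int R(x,y)\,d\pi_T(y)-\iint R\,d\pi_T\,d\pi_T.$$

By Jensen's inequality and (8),

$$\int e^{\eta|V-n|}d\pi_T\le\iint e^{3\eta|R-n|}d\pi_T\,d\pi_T\le\frac{Ce^{Cn\eta^2}}{\pi(T)^2}.$$

If $\pi(T)>e^{-\Lambda}$, Markov's inequality gives $\pi(T\setminus T')\le Ce^{Cn\eta^2+\Lambda-\eta\omega n}\le e^{-\Lambda}$ when $C_0$ is large. The remaining case is covered by (P2).

*The negative moment.* Where $R>ne^{-2}$, we have $\log(n/R)\le3|R-n|/n$. By (8) with $w=3b/n$, this region contributes at most $Ce^{Cb^2/n}\le Ce^{C\eta b}$.

For an integer $j\ge1$, use (7) with $\lambda=e^j$. It bounds the mass of $\{R\le ne^{-2j}\}$ in $T\times T$ by

$$\exp\big(n(1-e^{-j})-j(n-1)\big)\le e^{-jn/4}.$$

Where $ne^{-2j-2}<R\le ne^{-2j}$, the integrand in (6) is at most $e^{4bj}\le e^{jn/8}$. Summing over $j$ proves (6). ∎

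### B.3 The Contribution of a Block of Coordinates

**Lemma B.3.** *For each statement below, the probability that $\delta$ is $(k,n)$-stable and the statement fails is at most $Ce^{-\Lambda}$.*

*(i) $\big|h_{k+b}(\delta)-h_k(\delta)-b\delta-bH'(n)\big|\le C(\eta b+\Lambda/\eta)$.*

*(ii) If $k\ge b$, then $h_k(\delta)-h_{k-b}(\delta)\ge b\delta+bH'(n)-C(\eta b+\Lambda/\eta)$.*

*(iii) If $k=0$, then $h_0(\delta)\ge I_G(X,\delta)-C(\eta n+\Lambda/\eta)$.*

*Proof of (i).* By Lemma B.2 we may work on the event $\{X\in T'\}$. Let $B$ consist of the next $b$ rows, and let $U$ be their outputs. Then

$$h_{k+b}(\delta)-h_k(\delta)=-\log q(U),\qquad q(z)=\int\mathcal N(z;By,\tau^2I_b)\,d\pi(y).$$

Let $q'$ be the same integral restricted to $T'$. Let $g$ be the density of $\mathcal N(B\bar x,vI_b)$, where $v=(1+\omega)ne^{2\delta}$. Two applications of (P1) show that, outside probability $2e^{-\Lambda}$,

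$$e^{-\Lambda}g(U)\le q(U)\le e^\Lambda q'(U).\tag{9}$$

We bound $q'$ from above by a second moment. By independence of the rows,

$$\mathbb E\Big[\int\frac{q'^2}g\ \Big|\ \mathcal F\Big]=\iint_{T'\times T'}\Big(\int\frac{\varphi_{x,y}(z,z)}{\mathcal N(z;0,v)}\,dz\Big)^b\,d\pi(x)\,d\pi(y).$$

Here $\varphi_{x,y}$ is the joint density of

$$\zeta=\langle a,x-\bar x\rangle+\tau W,\qquad\zeta'=\langle a,y-\bar x\rangle+\tau W',$$

with $a,W,W'$ independent standard Gaussians. Put $r=R(x,y)/((1+\omega)n)$. Then $\operatorname{Var}(\zeta-\zeta')=2rv$, while $\zeta$ and $\zeta'$ each have variance at most $v$. Consequently $(\zeta+\zeta')/2$ has variance at most $v(1-r/2)$. Conditioning on $\zeta=\zeta'$ keeps it centred and cannot increase its variance.

Factor $\varphi_{x,y}(z,z)$ as the density of $\zeta-\zeta'$ at zero times this conditional density. The inner integral is then at most

$$(4\pi rv)^{-1/2}(2\pi v)^{1/2}(r/2)^{-1/2}=1/r.$$

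By (6), the second moment is at most $Ce^{\omega b+C\eta b}$. Note that $\omega b\le C(\eta b+\Lambda)$. Given $\mathcal F$ and $B$, the law of $U$ restricted to $\{X\in T'\}$ has density $q'$. Markov's inequality thus gives $q'(U)\le e^{C(\eta b+\Lambda)}g(U)$ outside probability $e^{-\Lambda}$. Together with (9), this shows

$$|\log q(U)-\log g(U)|\le C(\eta b+\Lambda).$$

Finally,

$$-\log g(U)=\frac b2\log(2\pi v)+\frac{V(X)}{(1+\omega)n}\cdot\frac{\chi_b^2}2,$$

and the fraction involving $V(X)$ lies in $[\max(0,1-2\omega),1]$. By (P3), this expression is within $C(\eta b+\Lambda/\eta)$ of $b\delta+bH'(n)$ outside probability $2e^{-\Lambda}$.

*Proof of (ii).* Let $\mathcal G$ be generated by $X$, $Z$, and the first $k-b$ rows with their outputs. Call rows $k-b+1,\dots,k$ block 1, and rows $k+1,\dots,k+b$ block 2. With their outputs, the two blocks are i.i.d. given $\mathcal G$.

Let $\Delta_i$ be the increase in $h_{k-b}(\delta)$ caused by adding block $i$ alone. Let $\mathcal E_i$ be the event that $\Delta_i$ is below the bound in (ii), and let $\mathcal S$ be the stability event.

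By (P1), $\Delta_2\ge h_{k+b}(\delta)-h_k(\delta)-2\Lambda$ outside probability $e^{-2\Lambda}$. Part (i), with $2\Lambda$ in place of $\Lambda$, then gives $\mathbb P(\mathcal S\cap\mathcal E_2)\le Ce^{-2\Lambda}$, provided the constant in (ii) is large enough.

Given $\mathcal G$, the events $\mathcal S$ and $\mathcal E_2$ are independent, while $\mathcal E_1$ and $\mathcal E_2$ are equally likely. Therefore

$$\mathbb P(\mathcal S\cap\mathcal E_1)\le\mathbb E\sqrt{\mathbb P(\mathcal S\mid\mathcal G)\,\mathbb P(\mathcal E_1\mid\mathcal G)}\le\sqrt{\mathbb P(\mathcal S\cap\mathcal E_2)}\le Ce^{-\Lambda}.$$

*Proof of (iii).* By Lemma B.2 and (P2), we may assume $X\in T'$ and $\pi(T')>e^{-\Lambda}$. Then $T'\subset\mathsf B(X,\rho e^\delta)$, where $\rho^2=4(1+\omega)n$.

Define $\tilde h$ like $h_0(\delta)$, but integrating only over this ball. The ball has posterior mass $e^{h_0(\delta)-\tilde h}$, so $h_0(\delta)\ge\tilde h-\Lambda$ on our event. Given $X$, the function $\tilde h$ is $\rho$-Lipschitz in $Z$. Its conditional mean is at least $I_G(X,\delta)$, because $\tilde h\ge h_0(\delta)$ always. Gaussian concentration gives $\tilde h\ge I_G(X,\delta)-\rho\sqrt{2\Lambda}$ outside probability $e^{-\Lambda}$. It remains to note that

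$$\rho\sqrt{2\Lambda}\le\eta\rho^2+\Lambda/\eta\le C(\eta n+\Lambda/\eta).\qquad∎$$

### B.4 Exchanging Coordinates for Diffusion Noise

We now fix the parameters:

$$\eta=c_0\varepsilon^5,\qquad b=\lfloor\eta^2m\rfloor,\qquad\Lambda_0=C\log(m/\gamma),\qquad\Lambda_\delta=\Lambda_0+m^{-3}|\delta|.$$

The small absolute constant $c_0$ is chosen in Sections B.5 and B.6. Taking the constant in Theorem 3.2 large in terms of $c_0$ ensures that $\Lambda_0\le\eta^2b$.

We have $\sum_{\delta\in\Gamma}e^{-\Lambda_\delta}\le Cm^4e^{-\Lambda_0}$. Hence any $O(m^2)$ families of events, each with probabilities $O(e^{-\Lambda_\delta})$ for $\delta\in\Gamma$, have total probability at most $\gamma/2$. We call such events *negligible*.

In particular, we assume from now on that the conclusions of Lemmas B.2 and B.3 hold at every stable $\delta$, with $\Lambda=\Lambda_\delta$, for all $k\le2m$ and $\eta m\le n\le2m$. The error in parts (i) and (ii) of Lemma B.3 is then at most $C\eta b+m^{-2}|\delta|$.

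Let $\Psi$ be as in Appendix A.3 for the curve $G^\tau(X,\cdot)$.

**Lemma B.4.** *Outside negligible events, for every multiple $k\ge0$ of $b$, every integer $n\ge\eta m$ with $k+n\le2m$, and every $|\theta|\le1/2$,*

$$\Psi(k+n,-1)-C\eta m\le M(k,n,\theta)-H(k+n)\le\Psi(k+n,1)+C\eta m.$$

*Proof.* The difference $c_{n+b}(\delta)-c_n(\delta)$ is within $\eta b$ of both $b\delta+bH'(n)$ and $b\delta+bH'(n+b)$. For $|\theta|\le1$, parts (i) and (ii) of Lemma B.3 therefore give, respectively,

$$\begin{aligned}M(k+b,n,\theta-m^{-2})&\le M(k,n+b,\theta)+C\eta b,\\ M(k,n+b,\theta-m^{-2})&\le M(k+b,n,\theta)+C\eta b.\end{aligned}$$

In each line we evaluated the left objective at the minimizer of the right one, which is stable. Put $\nu=k+n$. Iterating $k/b$ times and using monotonicity in $\theta$ yields, for $|\theta|\le1/2$,

$$M(0,\nu,-3/4)-C\eta m\le M(k,n,\theta)\le M(0,\nu,1)+C\eta m.$$

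Lemma B.3(iii), applied at the minimizer of the left side, proves the lower bound.

For the upper bound, condition on $X=x$ and let $\delta^*\in\mathbb R$ attain $\Psi(\nu,1)$. The right derivative of the objective at $\delta^*$ is non-negative, so $G(x,\delta^*)\le\nu+1$.

We use a standard consequence of Talagrand's transport inequality [27]. For an event $\mathcal E$, that inequality couples $Z$ with a vector $Z'$ distributed as $Z$ given $\mathcal E$, so that $\mathbb E\|Z-Z'\|^2\le2\log(1/\mathbb P(\mathcal E))$. Concavity of $h(\cdot,\delta^*)$ and (4) give

$$\mathbb E\big[h(Z',\delta^*)-h(Z,\delta^*)\big]\le\mathbb E\langle\nabla_zh(Z,\delta^*),Z'-Z\rangle\le\sqrt{2(\nu+1)\log(1/\mathbb P(\mathcal E))}.$$

Taking $\mathcal E$ to be an upper tail event shows that $h_0(\delta^*)\le I_G(x,\delta^*)+\sqrt{2(\nu+1)\Lambda_0}$ outside probability $e^{-\Lambda_0}$.

Round $\delta^*$ up to $\delta'\in\Gamma$. To bound the law of $h_0(\delta')$, we may generate $S_{\delta'}$ by adding independent noise to $S_{\delta^*}$. Since $e^{-h_0}$ is a likelihood ratio, this coupling satisfies $\mathbb E[e^{-h_0(\delta^*)}\mid S_{\delta'}]=e^{-h_0(\delta')}$. Thus $h_0(\delta')\le h_0(\delta^*)+\Lambda_0$ outside probability $e^{-\Lambda_0}$.

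It follows that $h_0(\delta')\le I_G(x,\delta^*)+C\eta m$ outside a negligible event. Rounding raises $c_\nu(\delta)+|\delta|$ by at most $3$. Evaluating the objective of $M(0,\nu,1)$ at $\delta'$ finishes the proof. ∎

### B.5 Proof of Proposition B.1(b)

Choose multiples $k\in[m,m+b]$ and $n\in[\varepsilon m/5,\varepsilon m/4]$ of $b$. Suppose that $\overline{G^\tau}(X,0)\ge(1+\varepsilon)m$, which exceeds $k+2n+1$. Lemma A.1(ii) and Lemma B.4 give

$$M(k+n,n,-\tfrac12)-M(k,n,0)\ge H(k+2n)-H(k+n)-C\eta m\ge nH'(m+n)-C\eta m.\tag{10}$$

Suppose also that $\|X-\hat X\|^2+\tau^2\le m+1$. The decoder is $\mathcal F_{k,\delta}$-measurable for every $\delta$. Let $B$ consist of rows $k+1,\dots,k+n$, and apply (P1) with $g$ the density of $\mathcal N(B\hat X,(m+1)I_n)$. Together with (P3), this shows that outside negligible events

$$h_{k+n}(\delta)-h_k(\delta)\le nH'(m+1)+C\eta m+m^{-3}|\delta|\quad\text{for all }\delta\in\Gamma.$$

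The left side of (10) is therefore at most $nH'(m+1)+C\eta m$. But $nH'(m+n)-nH'(m+1)\ge c\varepsilon^2m$, which is a contradiction when $c_0$ is small. So the two suppositions hold together only on negligible events. ∎

### B.6 Proof of Proposition B.1(a)

Let $k$ be the largest multiple of $b$ not exceeding $(1-\varepsilon/2)m$. Let $n\in[c_1\varepsilon^3m/2,\,c_1\varepsilon^3m]$ be a multiple of $b$. We choose the absolute constant $c_1$ small, and then $c_0$ small in terms of $c_1$. Put

$$\ell_\delta=\log\frac m{ne^{2\delta}}.$$

Let $\delta_\star$ attain $M(k,n,0)$. In Steps 1 and 2 we assume $\overline{G^\tau}(X,0)\le(1-\varepsilon)m$ and discard negligible events.

**Step 1: the shell at $\delta_\star$ is small.** Let $n'=\lfloor\varepsilon n/20\rfloor$. Evaluate the objective of $M(k,n-n',0)$ at $\delta_\star$, and then apply Lemma A.1(i) and Lemma B.4:

$$n'\delta_\star+n'H'(n-n')\le M(k,n,0)-M(k,n-n',0)\le n'H'(k+n)+C\eta m.$$

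Rearranging gives

$$\ell_{\delta_\star}\ge\log\frac m{k+n}-\log\frac n{n-n'}-\frac{C\eta m}{n'}\ge\frac\varepsilon4.$$

Since $|\delta_\star|\le\frac12(\ell_{\delta_\star}+\log m)$, the shell width satisfies $\omega\le C\eta+m^{-2}|\delta_\star|\le\ell_{\delta_\star}/4$.

Write $\bar x_\delta(z)$ for the centre from Section B.2 when $S_\delta=z$, with the first $k$ rows and outputs held fixed. Because $X\in T'$,

$$\|X-\bar x_{\delta_\star}(S_{\delta_\star})\|^2+\tau^2\le me^{-3\ell_{\delta_\star}/4}.\tag{11}$$

**Step 2: the noised copy carries little information.** We claim that

$$h_k(\infty)\ge M(k-n,n,-\tfrac12)-Cn.\tag{12}$$

Let $k'=k-n$, $\pi=\pi_{k',\infty}$ and $u=y-X$. For $j\in\mathbb Z$, let

$$P_j=\{y:ne^{2j-2}<\|u\|^2+2\tau^2\le ne^{2j}\}.$$

Given $X$ and the first $k'$ rows and outputs, the expectation of $e^{h_{k'}(\infty)-h_k(\infty)}$ is

$$\int\big(2\pi(\|u\|^2+2\tau^2)\big)^{-n/2}d\pi(y)\le\sum_j\pi(P_j)\,e^{2n-c_n(j)}.\tag{13}$$

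Here we used that $\tau^2e^{-2j}\le n/2$ whenever $P_j$ is non-empty.

If $\pi(P_j)>0$, let $u_j$ be the mean of $u$ under $\pi(\cdot\mid P_j)$. Restricting the integral defining $h_{k'}(j)$ to $P_j$ and applying Jensen's inequality gives

$$h_{k'}(j)-h_{k'}(\infty)\le-\log\pi(P_j)+n/2-e^{-j}\langle Z,u_j\rangle.$$

The vector $e^{-j}u_j$ is independent of $Z$ and has norm at most $\sqrt n$. Outside negligible events, the last term is thus at most $\sqrt{2n\Lambda_j}\le n/2+\Lambda_j$. The $j$th summand in (13) is then at most

$$\exp\big(h_{k'}(\infty)-M(k',n,-\tfrac12)+3n+\Lambda_0-|j|/4\big).$$

Summing over $j$ and applying Markov's inequality proves (12).

Now combine (12) with Lemma A.1(i) and Lemma B.4. For an absolute constant $C_1$,

$$\begin{aligned}h_k(\delta_\star)-h_k(\infty)&\le M(k,n,0)-c_n(\delta_\star)-M(k-n,n,-\tfrac12)+Cn\\&\le H(k+n)-H(k)-H(n)-n\delta_\star+Cn\\&\le\tfrac12n\ell_{\delta_\star}+C_1n.\end{aligned}\tag{14}$$

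**Step 3: simulating the noised copy.** Consider each $\delta\in\Gamma$ with $\ell_\delta\ge\varepsilon/4$. The decoder draws

$$N_\delta=\big\lceil e^{n\ell_\delta+(C_1+1)n}\big\rceil$$

independent samples $z$ from the law of $S_\delta$ given the first $k$ rows and outputs. It lists the centres $\bar x_\delta(z)$ as candidates of level $\delta$. Call such a candidate $y$ *good* if $\|X-y\|^2+\tau^2\le me^{-3\ell_\delta/4}$, and *bad* if $\|X-y\|^2+\tau^2>m$.

Condition on $X$ and the first $k$ rows and outputs. Let $q_\delta$ be the probability that one draw yields a good candidate. The true $S_\delta$ has density $e^{h_k(\delta)-h_k(\infty)}$ with respect to the sampling law. Hence the probability that (11) and (14) hold with $\delta$ in place of $\delta_\star$, while no candidate of level $\delta$ is good, is at most

$$e^{n\ell_\delta/2+C_1n}\,q_\delta(1-q_\delta)^{N_\delta}\le e^{-n-n\ell_\delta/2}.$$

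These bounds sum to at most $Cme^{-n}\le\gamma/4$. Outside this event and the negligible ones, the list contains a good candidate whenever $\overline{G^\tau}(X,0)\le(1-\varepsilon)m$.

**Step 4: validation.** Let $B$ consist of the remaining $m'=m-k\ge\varepsilon m/2$ rows, with outputs $U$. The decoder accepts a candidate $y$ of level $\delta$ if

$$\|U-By\|^2/m'\le me^{-\ell_\delta/2}.$$

It returns the first accepted candidate in a fixed enumeration, or $0$ if there is none.

Given $X$ and the list, $\|U-By\|^2$ is distributed as $(\|X-y\|^2+\tau^2)\chi^2_{m'}$. By (P3), the first good candidate is rejected with probability at most $2e^{-c\varepsilon^3m}$. Also by (P3), and since $\ell_\delta\ge\varepsilon/4$, each bad candidate of level $\delta$ is accepted with probability at most $e^{-c\varepsilon^2m\ell_\delta}$.

Finally, $\log N_\delta\le Cn\ell_\delta/\varepsilon\le Cc_1\varepsilon^2m\ell_\delta$. For small $c_1$, a union bound shows that validation fails with probability at most $Cme^{-c\varepsilon^3m}\le\gamma/4$. The total failure probability is at most $\gamma$. This proves Proposition B.1, and with it Theorem 3.2. ∎

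## C Proof of Theorem 3.3

By rescaling, we again take $\delta_0=0$. Let $E(y)=f(y)+Ay$ and $Y=E(X)+\tau W$, with $\tau\in(0,1]$. Write $u=y-X$, and let $\phi_\nu$ be as in Appendix A.3 for the curve $F(X,\cdot)$. For $j\in\mathbb Z$, set

$$P_j=\{y:me^{2j-2}<\|u\|^2+2\tau^2\le me^{2j}\},\qquad q_j=(2\pi m)^{m/2}\int_{P_j}\mathcal N(Y;E(y),\tau^2I_m)\,dp(y).$$

With $q=\sum_jq_j$, the posterior mass of $P_j$ is $q_j/q$. In this appendix we use $\Lambda_j=\log(C/(\varepsilon\gamma))+c\varepsilon|j|$.

**Upper bound on $q_j$.** Given $X$, the integrand has expectation at most $(2\pi(\|u\|^2+2\tau^2))^{-m/2}$, because a Gaussian density is largest at its mean. By (4), $p(P_j)\le e^{m/2-I_F(X,j)}$. So, outside probability $e^{-\Lambda_j}$,

$$\log q_j\le-\phi_m(j)+2m+\Lambda_j.$$

**Lower bound on $q$.** Fix an integer $i$ with $\tau^2\le me^{2i}$. Put $r=2+3\Lambda_i/m$ and $v=3(L^2+r)me^{2i}$.

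By (P3) and Markov's inequality, two things hold outside probability $6e^{-\Lambda_i}$. First, $\|W\|^2\le rm$. Second, the set $\{y:\|Au\|^2\le rm\|u\|^2\}$ carries at least half of the measure $\exp(-e^{-2i}\|u\|^2/2)\,dp(y)$. On that set,

$$\frac{\|Y-E(y)\|^2}{2v}\le\frac{e^{-2i}\|u\|^2}2+\frac m2.$$

The density $g(z)=\int\mathcal N(z;E(y),vI_m)\,dp(y)$ therefore satisfies $g(Y)\ge\frac12(2\pi v)^{-m/2}e^{-I_F(X,i)-m/2}$. Applying (P1) given $A$, we obtain, outside probability $7e^{-\Lambda_i}$,

$$\log q\ge-\phi_m(i)-Cm\log(2+L)-C\Lambda_i.$$

**Comparison.** Choose the constant $c$ in $\Lambda_j$ small, and then the constant $C$ in $\Lambda_j$ large. Outside probability $\gamma/4$, for all $j$ and all admissible $i$,

$$\log\frac{q_j}q\le\phi_m(i)-\phi_m(j)+K+\frac{\varepsilon m}4(|i|+|j|),\qquad K=C\Big(m\log(2+L)+\log\frac1{\varepsilon\gamma}\Big).\tag{15}$$

Suppose $\overline F(X,0)\le(1-\varepsilon)m$. Use the first line of (5) with $\nu=(1-\varepsilon/2)m$, and let $i=\lceil\alpha\rceil\le0$. Rounding up raises $\phi_\nu$ by at most $\nu$, so for all $j>0$,

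$$\phi_m(j)-\phi_m(i)\ge\frac{\varepsilon m}2(|i|+|j|)-2m.\tag{16}$$

The index $i$ depends only on $X$. For small $\tau$, it is therefore admissible outside probability $\gamma/4$.

Suppose instead that $\overline F(X,0)\ge(1+\varepsilon)m$. For each $j<0$, the second line of (5) with $\nu=(1+\varepsilon/2)m$ gives an admissible $i=\lceil\beta\rceil>0$ satisfying (16).

Let $J=\lceil CK/(\varepsilon m)\rceil$. By (15) and (16), the posterior mass of $\bigcup_{j\ge J}P_j$ in the first case, and of $\bigcup_{j\le-J}P_j$ in the second, is at most

$$\sum_{j\ge J}e^{K+2m-\varepsilon mj/4}\le\gamma/4.$$

For (a), the decoder adds the noise $\tau W$ and returns a posterior sample. In the first case, this sample lies within $e^J\sqrt m$ of $X$ outside total probability $\gamma$.

For (b), suppose that in the second case a decoder based on $(A,Y)$ is within $\rho=e^{-J}\sqrt m/3$ of $X$. For small $\tau$, the ball $\mathsf B(\hat X,\rho)$ contains $X$ and lies in $\bigcup_{j\le-J}P_j$. By (P2) and the bounds above, this event has probability at most $\gamma/2$. Approximating a noiseless decoder as in Section B.1 gives (b) at accuracy $e^{-J}\sqrt m/4$.

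Since $4e^J\le\kappa$ for a suitable constant in the theorem, both parts follow. ∎

## D Proof of Corollary 3.4

We first show that for fixed $\alpha<\beta$ and $\Lambda>0$,

$$\mathbb P\Big(\int_\alpha^\beta G(X,\delta)\,d\delta\ge\int_\alpha^\beta\hat G(X,\delta)\,d\delta+\Lambda\Big)\le e^{-\Lambda}.\tag{17}$$

Use the time variable $t=e^{-2\delta}\in[e^{-2\beta},e^{-2\alpha}]$. Let $O_t=tX+B_t$, where $B$ is an independent Brownian motion, and let $\mu_t$ and $\hat\mu_t$ be the two denoisers evaluated at $(O_t/t,\delta)$.

Given the initial observation, $X$ has moments of all orders. The innovation theorem [28] then says that $dV_t=dO_t-\mu_t\,dt$ defines a Brownian motion in the filtration of $O$. So the stochastic exponential $\mathcal E$ of $\int\langle\hat\mu_t-\mu_t,dV_t\rangle$ has expectation at most $1$, where we set $\mathcal E=0$ if the quadratic variation is infinite. Substituting $dV_t=dB_t+(X-\mu_t)\,dt$ gives

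$$\log\mathcal E=\int\langle\hat\mu_t-\mu_t,dB_t\rangle+\frac12\int\big(\|X-\mu_t\|^2-\|X-\hat\mu_t\|^2\big)\,dt.$$

For those $X$ with $\int_\alpha^\beta\hat G<\infty$, this yields $\mathbb E[\log\mathcal E\mid X]=\int_\alpha^\beta(G-\hat G)$. The other values of $X$ do not contribute to (17). Jensen's and Markov's inequalities now prove (17).

Take $\delta_0=0$ and $\xi=\varepsilon/10$. Apply (17) to each interval $[-i\xi^2,j\xi^2]$, for integers $i\ge0$ and $j\ge1$, with $\Lambda=\log(10/\gamma)+i+j$. The total failure probability is below $\gamma/2$.

Suppose the regression of $\hat G$ at $0$ is at most $(1-\varepsilon)m$. Then some $\alpha<0$ satisfies $\int_\alpha^\beta\hat G\le(1-9\xi)m(\beta-\alpha)$ for all $\beta>0$. Round $\alpha$ up to $\alpha'\in\xi^2\mathbb Z$, and round any $\beta>\xi$ up in the same way. Since both curves are non-negative,

$$\frac1{\beta-\alpha'}\int_{\alpha'}^\beta G\le(1-9\xi)(1+2\xi)m+\frac1{\xi^2}+\frac{1+\log(10/\gamma)}\xi\le(1-6\xi)m.$$

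Hence $\overline G(X,\xi)\le(1-6\xi)m\le(1-\xi)m'$, where $m'=\lfloor e^{-2\xi}m\rfloor$. Apply Theorem 3.2(a) to the first $m'$ coordinates, at level $\xi$, with parameters $\xi$ and $\gamma/2$. The resulting accuracy is $e^\xi\sqrt{m'}\le\sqrt m$. ∎
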